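# On the Interpolation Capacity of Deep and Narrow Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The interpolation capacity of a layered net is the largest $k$ such that any $k$ distinct inputs can be mapped exactly to any $k$ outputs. It cannot exceed $P/d$, where $d$ is the number of outputs and $P$ is the number of weights and biases, with the input counted as one-dimensional. It is shown that depth makes this bound asymptotically exact, even at fixed width.

The activation may be tanh, the logistic function, the error function, or any analytic sigmoid that satisfies no differential equation of a certain first-order linear form. For $h$ hidden layers of a common width $w>\max(2,d)$, the capacity is $(1-O(d^3/\sqrt h))P/d$, uniformly in $w$. Unequal bounded widths greater than $\max(2,d)$ give the same limit. If $tS'(t)\to0$ at infinity, where $S$ is the activation, then requiring a zero Jacobian matrix at every interpolation point replaces $P/d$ by $P/(d+1)$.

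For $w<\max(2,d)$ the capacity stays bounded. The width $w=\max(2,d)$ is left open.

## 1. INTRODUCTION

How many arbitrary input-output pairs can a given feedforward net store exactly? Martin (Reference 1) called this number the interpolation capacity $IC(\bar m)$ of the architecture $\bar m$ and asked for its characterization. His upper bound counts every weight. His lower bound, one more than the width of the last hidden layer, uses only the last layer of weights. He left open how much the earlier layers can add.

Later work found lower bounds proportional to the number of weights for various architectures (References 2 through 7). The constructions use only some of the layers, reserve neurons for carrying data, or duplicate neurons in order to cancel an unwanted term. When the width is fixed, each of these devices wastes a fixed fraction of the weights.

It is shown here that no fixed fraction need be lost, provided the sigmoid is analytic and nondegenerate and the width exceeds both 2 and the number of outputs. For example, a tanh net with one output and $h$ hidden layers of three neurons gains 12 weights with each layer, and its capacity is $12h-O(\sqrt h)$. No separation or general position is assumed of the data.

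The result is stated in Section 2. For the proof, the layers are divided into long blocks and the points into groups. Section 3 shows that the weights of a block act independently. Section 4 shows how a block can use all of its neurons on one group while the other groups pass through it almost unchanged. A block also distorts its own group, and removing that distortion costs at least as many layers as the block has. In Section 5 the distortion is made the same for all groups, so that this cost is paid only once. The count is completed in Section 6.

Section 7 treats the second subject of Reference 1, the sensitivity at the interpolation points. Earlier work is compared and credited in Section 8.

## 2. NOTATION, PROBLEM STATEMENT, AND PRELIMINARY RESULTS

A net with architecture $\bar m=(m_0,\dots,m_L)$ has the transfer function

$$F=A_L\circ S\circ A_{L-1}\circ\cdots\circ S\circ A_1,\qquad A_l(z)=W_lz+\beta_l,$$

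where $W_l\in\mathbf R^{m_l\times m_{l-1}}$ and $S$ acts on each coordinate. The word *weights* includes the biases. We write $d=m_L$, and we call the number $h=L-1$ of hidden layers the *depth*. Two nets are composed by merging their adjacent affine maps, which concatenates their lists of hidden widths.

**Definition 2.1.** A sigmoid $S$ is *admissible* if it is real analytic, is strictly increasing from $\mathbf R$ onto $(-1,1)$, and has the following property for polynomials $p,q$ and constants $c$:

$$pS'+cS=q\quad\Longrightarrow\quad p=0\ \text{ and }\ c=0.\tag{2.1}$$

We assume throughout that $S$ is admissible.

**Example 2.1.** The function tanh is admissible. Its derivative has infinitely many double poles, at each of which $p$ would have to vanish. The logistic function gives the same transfer functions as tanh. The error function, a rescaling of the example in Reference 1, is also admissible. For it, differentiating the equation in 2.1 gives $p'-2tp+c=0$, and comparison of degrees gives $p=0$ and $c=0$. The arctangent is not admissible.

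The capacity $IC(\bar m)$ is the largest $k$ such that, for all distinct $x_1,\dots,x_k\in\mathbf R^{m_0}$ and all $y_1,\dots,y_k\in\mathbf R^d$, some choice of weights gives $F(x_i)=y_i$ for every $i$. Put

$$P=2m_1+\sum_{l=2}^Lm_l(m_{l-1}+1).$$

The restriction of $F$ to a line is a net with one input and $P$ weights. A smooth image of $\mathbf R^P$ cannot fill $\mathbf R^{kd}$ if $kd>P$. Taking collinear inputs therefore gives

$$IC(\bar m)\le P/d.\tag{2.2}$$

This is the upper bound of Reference 1 with $m_0$ replaced by 1.

**Theorem 2.1.** Let $S$ be admissible, let $h\ge2$, and let every hidden width exceed $\max(2,d)$.

(a) If the hidden widths are equal, then, with an absolute constant $c$,

$$\Big(1-\frac{c\,d^3}{\sqrt h}\Big)\frac Pd\le IC(\bar m)\le\frac Pd.$$

(b) If the hidden widths are at most $w$, then, with a constant $c_w$ depending only on $w$,

$$\Big(1-\frac{c_w}{\log h}\Big)\frac Pd\le IC(\bar m)\le\frac Pd.$$

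**Remark 2.1.** Some condition on the width is necessary. If the common width $w$ is less than $d$, the outputs lie in an affine subspace of dimension $w$, so $IC(\bar m)\le w+1$ at every depth. If $w=d=1$, then $F$ is monotone on lines and $IC(\bar m)\le2$. Among equal widths, only $w=\max(2,d)$ remains undecided.

We first construct limits of nets and recover exact interpolation afterward.

**Definition 2.2.** Let $\Lambda$ be compact, let $U$ be an open subset of a Euclidean space, and let $f_\lambda(z)$ be continuous on $\Lambda\times U$. This family is *approximable* with a given list of hidden widths if the following holds. For every compact $K\subset U$ and every $\varepsilon>0$, there is a net with those widths whose weights are continuous in $\lambda$ and which is within $\varepsilon$ of $f_\lambda$ on $\Lambda\times K$.

Approximability is preserved by locally uniform limits and by widening layers. It is also preserved by composition, with the lists concatenated, because the outer family can be approximated on a compact neighborhood of the image of $\Lambda\times K$.

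Fix $\beta_0$ with $S'(\beta_0)>0$, and let $H$ be the unit step function. Locally uniformly,

$$\iota_\eta(t)\equiv\frac{S(\beta_0+\eta t)-S(\beta_0)}{\eta S'(\beta_0)}\to t\quad(\eta\to0),\qquad \frac{1+S(Mt)}2\to H(t)\quad(M\to\infty,\ t\ne0).\tag{2.3}$$

Hence the identity of $\mathbf R^D$ is approximable with any number of layers of width $D$. Surplus layers will always be used in this way. For a vector $v$ and an affine function $\ell$, each of the maps

$$z\mapsto z+vS(\ell(z)),\qquad z\mapsto z+vH(\ell(z))\quad(\ell(z)\neq0)\tag{2.4}$$

is approximable with one layer of width $D+1$. The vector $v$ may depend continuously on $\lambda$.

**Lemma 2.1.** Let $E$ be a $C^1$ map into $\mathbf R^n$ with invertible Jacobian matrix at $t^0\in\mathbf R^n$. Every neighborhood of $t^0$ contains a compact set $\Lambda$ such that every continuous map sufficiently close to $E$ on $\Lambda$ takes the value $E(t^0)$.

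**Proof.** Let $\Lambda$ be the image, under the local inverse of $E$, of a small closed ball of radius $\varepsilon$ about $E(t^0)$. If $|\tilde E-E|\le\varepsilon$ on $\Lambda$, then $e\mapsto E(t^0)+e-\tilde E(E^{-1}(e))$ maps the ball into itself. Apply Brouwer's fixed point theorem. ////

## 3. INDEPENDENCE OF THE WEIGHTS

We use three elementary facts.

- Functions that converge locally uniformly to linearly independent functions are eventually independent.
- If a finite list of analytic functions depends analytically on a parameter in $\mathbf R^n$ and is independent for one value, then it is independent for almost every value. Indeed, its Gram determinant on $[0,1]$ is analytic.
- A finite-dimensional space $V$ of analytic maps $\mathbf R\to\mathbf R^n$ has a basis $v_i$ such that

$$\eta^{-k_i}v_i(\eta u)\to u^{k_i}a_i\qquad(\eta\to0)\tag{3.1}$$

locally uniformly, where the vector monomials $u^{k_i}a_i$ are independent. Any basis adapted to the filtration of $V$ by order of vanishing at 0 will do.

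**Lemma 3.1.** For almost every $\alpha\in\mathbf R^n$, the functions

$$1,\qquad S(\alpha_au),\qquad u^jS'(\alpha_au)\qquad(1\le a\le n,\ j\ge0)$$

are linearly independent.

**Proof.** It suffices to find, for each $r$, one $\alpha$ that works for $j\le r$. We use induction on $n$, the case $n=0$ being trivial.

Let $V$ be the span of the functions for a suitable $\alpha\in\mathbf R^{n-1}$. Replacing $\alpha$ by $\eta\alpha$ replaces $V$ by $\{v(\eta u):v\in V\}$. By Equation 3.1, this space has a basis that converges to independent polynomials. By Condition 2.1, the functions $S(u)$ and $u^jS'(u)$ are independent modulo polynomials. Thus $(\eta\alpha,1)$ works for small $\eta$. ////

**Proposition 3.1.** Consider a net with one input, one output, and any hidden widths. For almost every choice of weights, the partial derivatives of its transfer function with respect to the weights are linearly independent functions of the input.

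**Proof.** We use induction on the depth. At depth 0 the derivatives are $u$ and 1. For the inductive step it suffices to find one good choice of weights.

Let the last hidden layer have $n$ neurons, and let $g(u)=Wz(u)+\beta\in\mathbf R^n$ be the vector of their inputs. For almost every choice of the weights of $g$, its derivatives with respect to those weights are independent. To see this, apply the inductive hypothesis to the first coordinate of $g$. It shows that a linear relation can involve only the other rows of $[W:\beta]$. It also shows that 1 and the coordinates of $z$ are independent, which excludes such a relation.

Also $z'(0)\ne0$ for almost every choice. By Fubini's theorem we may therefore arrange that $\alpha=g'(0)=Wz'(0)$ satisfies Lemma 3.1. Choose $\beta$ so that $g(0)=0$. This does not alter the derivatives of $g$ with respect to its weights. Let $V$ be their span, with a basis as in Equation 3.1.

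The map $g^\eta(u)=g(\eta u)/\eta$ is obtained by an invertible linear change of the weights of $g$, and it converges to $\alpha u$. Consider the net $\sum_aS(g_a^\eta)$. Its derivatives with respect to all of its weights have the same span as

$$1,\qquad S(g^\eta_a(u)),\qquad \sum_aS'(g_a^\eta(u))\,\eta^{-k_i}v_{i,a}(\eta u).$$

There is one function in this list for each weight. As $\eta\to0$ they converge to

$$1,\qquad S(\alpha_au),\qquad\sum_aS'(\alpha_au)\,u^{k_i}a_{i,a},$$

which are independent by Lemma 3.1. Hence any sufficiently small $\eta>0$ gives a good choice. ////

## 4. APPLYING A NET TO ONE GROUP OF POINTS

A *slab* is a set $U=\{z\in\mathbf R^D:a<z_1<b\}$. If $\Phi$ is a map, then $\Phi$ *gated to* $U$ is the map that equals $\Phi$ on $U$ and the identity outside the closure of $U$. It is left undefined on the boundary.

**Lemma 4.1.** Let $A_\lambda$ be a continuous family of affine maps of $\mathbf R^D$ whose matrices have positive definite symmetric part. Then $A_\lambda$ gated to a slab is approximable with $D+4$ layers of width $D+1$.

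**Proof.** Let $B$ be the matrix of $A_\lambda$. Let $B_j$ consist of the first $j$ columns of $B$ and the remaining columns of the identity matrix. Its determinant is a leading principal minor of $B$, so it is nonzero. The matrix $B_{j-1}^{-1}B_j$ differs from the identity only in column $j$, and the product of these matrices is $B$.

Thus $A_\lambda$ is a composition of $D$ maps $z\mapsto z+v_jz_j$ and a translation, all continuous in $\lambda$. Replace $z_j$ in each increment by $\iota_\eta(z_j)$ and call the composition $G$. It is approximable with $D$ layers, and $G\to A_\lambda$ as $\eta\to0$.

Fix $\eta$ and put $e=(1,\dots,1)$. The displacement $G(z)-z$ is bounded. Since $S$ has limits at $\pm\infty$,

$$G(z\pm Me)=z\pm Me+c_\pm+o(1)\qquad(M\to\infty)$$

locally uniformly, with $c_\pm$ continuous in $\lambda$. Now perform the following steps.

1. With two step maps from Equation 2.4, translate the region $z_1>b$ by $Me$ and the region $z_1<a$ by $-Me$.
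2. Apply $G$.
3. With two more step maps, translate the region $z_1>M/2$ by $-Me-c_+$ and the region $z_1<-M/2$ by $Me-c_-$.

As $M\to\infty$ the result converges to $G$ gated to the slab, uniformly on compact sets that miss its boundary. Finally let $\eta\to0$. ////

**Proposition 4.1.** Let $\Phi_\lambda:\mathbf R^D\to\mathbf R^D$ be an approximable family with jointly continuous Jacobian matrix $\Phi_\lambda'$. Suppose that

$$|\Phi_\lambda(z)-z|<\rho/8,\qquad\|\Phi_\lambda'(z)-I\|<1/2\qquad(|z|\le\rho).$$

Then, on $|z|<\rho/8$, the family $\Phi_\lambda$ gated to a slab is approximable with the layers of $\Phi_\lambda$, preceded and followed by $D+4$ layers of width $D+1$.

**Proof.** Put $z^*=(\rho/2,0,\dots,0)$ and let $0<\eta<1$. Apply $z\mapsto(z-z^*)/\eta$ gated to the slab, and then apply $z\mapsto z^*+\eta z$ to all points. Points of the slab are unchanged, and every other point $z$ moves to $z^*+\eta z$.

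Next apply $\Phi_\lambda$. Points of the first kind now have first coordinate less than $\rho/4$. The others lie in the slab $\rho/4<z_1<\rho$. Gate to this second slab the affine map

$$z\mapsto\eta^{-1}\Phi_\lambda'(z^*)^{-1}\big(z-\Phi_\lambda(z^*)\big),$$

whose matrix has positive definite symmetric part. A point of the first kind ends at $\Phi_\lambda(z)$. Every other point ends at $z+o(1)$ as $\eta\to0$, uniformly in $z$ and $\lambda$. ////

**Remark 4.1.** No neuron of $\Phi_\lambda$ is reserved for the points outside the slab. They travel through the same neurons, in a cluster so small that $\Phi_\lambda$ is nearly affine on it.

## 5. ONE CORRECTION FOR ALL GROUPS

Fix integers $D\ge2$, $s\ge1$, and $w_0\ge D+1$. Let $e_1$ be the first coordinate vector of $\mathbf R^D$.

For analytic germs at $0\in\mathbf R^D$, write $G\sim\tilde G$ if the coordinates of $G-\tilde G$ belong to the ideal generated by

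$$z_1^{s+1}\qquad\text{and}\qquad z_az_b\quad(2\le a,b\le D).$$

The classes form a finite-dimensional space. The relation is preserved by composing on the left with an analytic map. It is also preserved by dilating $z$ and by linear changes of $(z_2,\dots,z_D)$. It implies

$$G(ue_1)=\tilde G(ue_1)+O(u^{s+1}),\qquad G'(ue_1)=\tilde G'(ue_1)+O(u^s).\tag{5.1}$$

A germ $G$ is *normalized* if $G(0)=0$ and $G'(0)=I$.

**Lemma 5.1.** If $G$ and $\tilde G$ are normalized, there is a normalized analytic map $R:\mathbf R^D\to\mathbf R^D$ with $R\circ G\sim\tilde G$. It is approximable with $O(D^4(1+s/w_0^2))$ layers of width $w_0$, where the implied constant is absolute.

**Proof.** Fix a vector $v$ and a linear function $\ell$. We first construct an analytic family of approximable maps that passes through the identity. Its first variations there will be the maps $v\varphi(\ell(z))$, where $\varphi$ realizes every Taylor polynomial of degree at most $s+1$ at 0.

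If $w_0=D+1$, compose $s+2$ maps $z\mapsto z+c_ivS(\alpha_i\ell(z)+\beta)$, with the $c_i$ as parameters. Take the $\alpha_i$ distinct and take $\beta$ with $S^{(j)}(\beta)\ne0$ for $0\le j\le s+1$. A Vandermonde determinant gives the required property.

If $w_0\ge D+2$, put $w_1=\lfloor(w_0-D)/2\rfloor\ge w_0/(D+3)$. Take a scalar net $f_\theta$ of width $w_1$ and depth $1+\lceil(s+2)/w_1^2\rceil$. By Proposition 3.1, at some $\theta^0$ it has $s+2$ independent derivatives with respect to its weights. They are analytic, so their Wronskian is nonzero at some point, which we translate to 0. Use the family

$$z\mapsto z+v\big(f_\theta(\ell(z))-f_{\theta^0}(\ell(z))\big),$$

which needs width $D+2w_1\le w_0$.

Now compose the $D^2$ families in which $v$ is a coordinate vector and $\ell$ is $z_1$ or $z_1+z_a$ with $a\ge2$. Call the result $R_c$, with $R_0$ the identity. Its depth is as stated. We have

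$$\ell^{s+2}\sim0,\qquad (z_1+z_a)^j-z_1^j\sim jz_1^{j-1}z_a.$$

Hence the first variations span the whole space of classes. By the implicit function theorem, $R_c\circ G\sim\tilde G$ can be solved for $c$ whenever the classes of $G$ and $\tilde G$ are close to that of the identity.

For small $\eta$ this applies to $G(\eta z)/\eta$ and $\tilde G(\eta z)/\eta$. The map $R(z)=\eta R_c(z/\eta)$ then solves the original problem. It is normalized because the generators of the ideal vanish to second order. ////

A *block* is a list of widths $(n_1,\dots,n_T)$, each at least $D$, whose number $\sum_{l=2}^Tn_l(n_{l-1}+1)$ of *inner weights* is at least $s$.

**Proposition 5.1.** For each block there are a family of nets $\Phi_\theta:\mathbf R^D\to\mathbf R^D$ with those hidden widths, whose weights are affine in $\theta\in\mathbf R^s$, and maps $R,Q$ as in Lemma 5.1, with the following properties. Put $\Psi_\theta=Q\circ\Phi_\theta\circ R$.

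(a) $\Phi_0$ is normalized and $\Psi_0\sim\mathrm{id}$.

(b) The second coordinates of the $s$ functions $u\mapsto\partial_{\theta_\nu}\Psi_\theta(ue_1)|_{\theta=0}$ have independent Taylor polynomials of degree $s-1$ at $u=0$.

**Proof.** Consider a net from $\mathbf R^D$ to $\mathbf R^D$ with the given widths. For almost every choice of weights its Jacobian matrix at 0 is invertible, since all widths are at least $D$. For almost every choice, Proposition 3.1 also holds for its second output restricted to the first axis. Fix weights with both properties, and add $\theta$ to $s$ of the inner weights. Call the resulting family $\hat\Phi_\theta$.

On a small open box about $\hat\Phi_0(0)$, define the vector fields

$$X_\nu=(\partial_{\theta_\nu}\hat\Phi_\theta|_{\theta=0})\circ\hat\Phi_0^{-1}.$$

Their second coordinates $X_{\nu,2}$ are independent. Hence there are $s$ points of the box at which the matrix of their values is nonsingular. After a small perturbation these points have distinct first coordinates.

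Join the points, inside the box, by a $C^1$ graph $(u,\gamma_2(u),\dots,\gamma_D(u))$ that has zero slope at each of them. The functions

$$\xi_\nu(u)=X_{\nu,2}(u,\gamma(u))-\gamma_2'(u)X_{\nu,1}(u,\gamma(u))$$

are then independent. They remain so when $\gamma$ is replaced by a polynomial close to it in $C^1$. They are now analytic, so their Wronskian is nonzero at some interior point $u_0$. Put

$$\hat\chi(z)=\big(u_0+z_1,\ \gamma(u_0+z_1)+(z_2,\dots,z_D)\big),\qquad\hat G=\hat\Phi_0^{-1}\circ\hat\chi.$$

Let $A$ and $B$ be the first-order Taylor polynomials at 0 of $\hat G$ and $\hat\chi$. Both are invertible affine maps. Set

$$G=A^{-1}\circ\hat G,\qquad\chi=B^{-1}\circ\hat\chi,\qquad\Phi_\theta=B^{-1}\circ\hat\Phi_\theta\circ A.$$

Then $\Phi_0\circ G=\chi$, and $G$, $\chi$, and $\Phi_0$ are normalized. By Lemma 5.1, choose $R\sim G$ and $Q$ with $Q\circ\chi\sim\mathrm{id}$. This gives (a).

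By Equation 5.1, $Q'(\chi)=(\chi')^{-1}+O(u^s)$ at $z=ue_1$. Consequently, at $z=ue_1$ and $\theta=0$,

$$\partial_{\theta_\nu}\Psi=(\chi')^{-1}(\partial_{\theta_\nu}\Phi)(G)+O(u^s)=(\hat\chi')^{-1}X_\nu(\hat\chi)+O(u^s).$$

The second coordinate is $\xi_\nu(u_0+u)+O(u^s)$, which gives (b). ////

Let $K=O(D^4(1+s/w_0^2))$ be the depth in Lemma 5.1 plus $2(D+4)$. Given $N$ blocks, among which there are at most $\kappa$ different lists, a *pass* is the following succession of layers:

- $\kappa K$ layers of width $w_0$;
- the $N$ blocks, each preceded and followed by $D+4$ layers of width $D+1$;
- $\kappa K$ more layers of width $w_0$.

**Proposition 5.2.** Let $J_1<\dots<J_N$ be bounded open intervals with disjoint closures. Let $p=(p_1,\dots,p_N)$ range over a compact set of $N$-tuples of $\mathbf R^{D-1}$-valued polynomials of degree less than $s$. Then the family

$$u\mapsto(u,p_b(u))\qquad(u\in J_b,\ 1\le b\le N)$$

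is approximable with any $D-1$ consecutive passes.

**Proof.** In each pass, assign one block to each interval, in such a way that equal blocks receive consecutive intervals. Apply Proposition 5.1, using the same $R$, $\Phi$, and $Q$ for equal blocks.

In pass $j$, conjugate all of these maps by the linear map $g_j$ that first multiplies $z_3,\dots,z_D$ by $\tau>0$ and then interchanges coordinates 2 and $j+1$. This preserves normalization, the widths, and property (a). It multiplies the variations along the first axis by $g_j$.

Fix $b$. Let $\Xi_\theta$, with $\theta\in\mathbf R^{s(D-1)}$, be the composition of the $D-1$ conjugated maps $\Psi$ assigned to $J_b$. Let $Y_\theta(u)$ consist of the last $D-1$ coordinates of $\Xi_\theta(ue_1)$, and let $a_\theta$ be its Taylor polynomial of degree $s-1$. By (a) and Equation 5.1, $Y_0(u)=O(u^{s+1})$. Therefore $a_0=0$ and

$$Y_\theta(u)=a_\theta(u)+O\big(|\theta||u|^s+|u|^{s+1}\big).\tag{5.2}$$

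Equation 5.1 also shows that, up to $O(u^s)$, the first variation of $\Xi_\theta(ue_1)$ is the sum of the variations of its factors. As $\tau\to0$, the contribution of pass $j$ to $a_\theta$ tends to one that lies in the $j$th coordinate alone. By (b), that limit is a bijection from $\mathbf R^s$ onto the polynomials of degree less than $s$. We may thus fix one $\tau>0$ for which $\theta\mapsto a_\theta$ is a local diffeomorphism at 0 for every $b$.

For small $\delta>0$, define $\theta=\theta_b$, continuously in $p$, by

$$a_\theta(u)=\delta^{s+1/2}p_b(u/\delta).$$

Since $p_b$ has degree less than $s$, we have $|\theta_b|=O(\delta^{3/2})$. Each of the maps $R$, $\Phi_\theta$, and $Q$ therefore moves a point of norm $O(\delta)$ by $O(\delta^{3/2})$. With Equation 5.2 this gives, for $u\in J_b$,

$$\Xi_{\theta_b}(\delta ue_1)=\Big(\delta\big[u+O(\delta^{1/2})\big],\ \delta^{s+1/2}\big[p_b(u)+O(\delta^{1/2})\big]\Big).\tag{5.3}$$

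After a diagonal rescaling that does not depend on $b$, this converges to the required family.

It remains to carry out all $N$ compositions in one net. Enlarge the $J_b$ slightly to intervals $J_b^*$ with disjoint closures. For small $\delta$, a point that starts at $\delta ue_1$ with $u\in J_b$ stays throughout in the slab $z_1\in\delta J_b^*$. The hypotheses of Proposition 4.1 hold with one fixed $\rho$, because the maps are normalized at $\theta=0$. In each pass, do the following.

1. Apply each different $R$ once, gated to the slab that covers the consecutive intervals assigned to it.
2. Apply each block, gated to the slab of its own interval.
3. Apply each different $Q$ once, gated as in step 1.

By Proposition 4.1, these steps fit into the layers of a pass. ////

## 6. ALL THE LAYERS OF WEIGHTS: A LOWER BOUND FOR $IC(\bar m)$

**Proposition 6.1.** Suppose that the hidden widths exceed $\max(2,d)$. Suppose that the hidden layers accommodate one pass with $D=2$, followed by $d-1$ passes with $D=d$, all with the same $N$ and $s$. Then $IC(\bar m)\ge Ns$.

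**Proof.** Let $k\le Ns$ points be given. A linear function, absorbed in the first layer, maps the inputs to distinct numbers $u_i$. Cover these numbers by $N$ intervals with disjoint closures, each containing at most $s$ of them.

Use Lagrange interpolation on each interval, apply Proposition 5.2 with $D=2$, and discard the first output. This gives an approximable family $f_t$ with $f_t(u_i)=t_i$, where $t$ ranges over any compact subset of $\mathbf R^k$. If $d=1$, Lemma 2.1 with $E(t)=t$ finishes the proof.

Let $d\ge2$. After a linear change of the output coordinates, absorbed in the last layer, we may write $y_i=(v_i,y_i^*)$ with $v_i\in\mathbf R$, in such a way that $v_i=v_j$ only when $y_i=y_j$. Choose a set $\mathcal R$ of indices containing one index for each different output. Let $r(i)\in\mathcal R$ satisfy $y_{r(i)}=y_i$.

Apply Proposition 5.2 with $D=d$ to intervals covering the distinct numbers $v_r$. This gives an approximable family $g_{t^*}(v)=(v,p_{t^*}(v))$, where $p_{t^*}$ is the piecewise Lagrange interpolant with $p_{t^*}(v_r)=t_r^*\in\mathbf R^{d-1}$. Define

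$$E(t,t^*)=\Big(\big(f_t(u_i)-f_t(u_{r(i)})\big)_{i\notin\mathcal R},\ \big(g_{t^*}(f_t(u_r))\big)_{r\in\mathcal R}\Big).$$

Its components are $t_i-t_{r(i)}$, $t_r$, and $p_{t^*}(t_r)$. At $t_i=v_i$, $t_r^*=y_r^*$, its Jacobian matrix is block triangular and invertible, and its value is $(0,(y_r))$.

By Lemma 2.1, this value is still attained when $f$ and $g$ are replaced by sufficiently accurate nets $\tilde f$ and $\tilde g$. For the corresponding weights, $\tilde f(u_i)=\tilde f(u_{r(i)})$ and $\tilde g(\tilde f(u_r))=y_r$. Thus $\tilde g\circ\tilde f$ interpolates through every point. ////

**Proof of Theorem 2.1.** The upper bounds are Inequality 2.2.

(a) Let the common width be $w$. We may assume that $\sqrt h/d^3$ exceeds a large absolute constant, since otherwise there is nothing to prove. Take every block to be $T$ layers of width $w$, where

$$T=\lceil\sqrt h/d^2\rceil,\qquad s=(T-1)w(w+1),\qquad w_0=w,\qquad\kappa=1.$$

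For an absolute constant $c_1$, a pass has at most $N(T+c_1d)+c_1d^4T$ layers. Hence $d$ passes fit if

$$N=\Big\lfloor\frac{h/d-c_1d^4T}{T+c_1d}\Big\rfloor.$$

For this $N$,

$$Ns\ge\frac{hw(w+1)}d\Big(1-O\Big(\frac dT+\frac{d^5T}h\Big)\Big)=\frac{hw(w+1)}d\Big(1-O\Big(\frac{d^3}{\sqrt h}\Big)\Big).$$

Since $P\le(h+1)w(w+1)$, part (a) follows from Proposition 6.1.

(b) Here the implied constants depend on $w$, and we may assume that $h$ is large. Take $s=\lfloor\log h/(2\log w)\rfloor$ and $w_0=D+1$.

Lay out the passes from the input side, taking as each block the shortest available run of layers with at least $s$ inner weights. Such a run has at most $s$ layers, so at most $w^s\le\sqrt h$ different lists occur. We may therefore take $\kappa=\lfloor\sqrt h\rfloor$.

A block and its $2(D+4)$ adjoining layers account for $s+O(1)$ weights. The other layers of a pass account for $O(s\sqrt h)$ weights. Thus $d$ passes fit whenever

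$$d\,\big[N(s+O(1))+O(s\sqrt h)\big]\le P-O(1).$$

Since $P\ge h$, this permits $Ns\ge(1-O(1/\log h))P/d$. ////

## 7. JACOBIAN MATRIX AT THE INTERPOLATION POINTS

Reference 1 measures the sensitivity at an interpolation point by the norm of $F'(x_i)$ and proposes to spend the unused weights on reducing it. We now determine how many weights are needed to remove it altogether.

Let $IC_0(\bar m)$ be defined like $IC(\bar m)$, with the added requirement that $F'(x_i)=0$ for every $i$. This adds $m_0d$ equations at each point. Asymptotically it costs only one more weight per point.

**Theorem 7.1.** Assume the hypotheses of Theorem 2.1, and assume that $tS'(t)\to0$ as $|t|\to\infty$. Then both parts of Theorem 2.1 hold for $IC_0(\bar m)$, with $P/(d+1)$ in place of $P/d$ and possibly larger constants.

The added hypothesis holds for tanh and for the error function.

**Proof.** *Upper bound.* Take $k\ge2$ collinear inputs with coordinates $u_i$, and outputs that are not all equal. The restriction of an interpolating net to the line has weights $\theta\in\mathbf R^P$ and a nonconstant coordinate $f_\theta$. Since $f_\theta$ is analytic and $f_\theta'(u_i)=0$, there are integers $j_i\ge1$ with

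$$f_\theta^{(j_i)}(u_i)=0\ne f_\theta^{(j_i+1)}(u_i)\qquad(1\le i\le k).$$

For each choice of the coordinate and of the $j_i$, these conditions define a manifold of dimension $P$ in the variables $(\theta,u_1,\dots,u_k)$. The realizable data $(u_i,y_i)$ of this kind therefore lie in a countable union of smooth images of $P$-dimensional manifolds. That union has measure zero if $k(d+1)>P$.

*Lower bound.* Under the added hypothesis, both limits in Equation 2.3 hold together with first derivatives. So do the limits in Lemma 4.1 and Proposition 4.1. The same is true of Equation 5.3, since the remainder in Equation 5.2 is analytic and may be differentiated. Thus Proposition 5.2 holds with approximation in $C^1$.

Project the inputs to distinct numbers $u_i$, and divide them into $N$ consecutive groups of at most $s-2$ points. Use one neuron to replace $u_i$ by $v_i=S(\alpha u_i+\beta)$, with $\alpha>0$. Let $\omega_b(v)$ be the product of the factors $v-v_i$ over group $b$. We claim that $\alpha$ and $\beta$ can be chosen so that

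$$\int_{v_i}^{v_j}\omega_b(v)\,dv\ne0\qquad\text{for all $i\ne j$ in the same group $b$}.\tag{7.1}$$

Each integral is analytic in $(\alpha,\beta)$. Let $\alpha\to\infty$ with $-\beta/\alpha$ fixed between $u_i$ and $u_j$ and different from all the data. The integral tends to $\pm\int_{-1}^1(v+1)^\mu(v-1)^\nu\,dv$ for some integers $\mu,\nu$, and this is nonzero. Hence almost every $(\alpha,\beta)$ satisfies Equation 7.1.

For $t\in\mathbf R^k$, let $p_b'$ be the sum of $\omega_b$ and the Lagrange polynomial with values $t_i$ on group $b$. Then $p_b$ has degree less than $s$, and $p_b'(v_i)=t_i$. By Equation 7.1, the constants of integration can be fixed so that all $k$ values $p_b(v_i)$ are distinct for $t$ near 0.

Apply the $C^1$ form of Proposition 5.2 with $D=2$, and then apply Lemma 2.1 to the derivatives at the $v_i$. One pass gives a scalar net whose derivative vanishes at every $v_i$ and whose values there are distinct.

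By Proposition 6.1, $d$ further passes map these values to the $y_i$. The chain rule gives $F'(x_i)=0$. We have used one layer and $d+1$ passes for $N(s-2)$ points, and the counts in Section 6 give the stated bounds. ////

## 8. COMPARISONS AND APPLICATIONS

For one output and $h$ hidden layers of fixed width $w\ge3$, Reference 1 gives the lower bound $w+1$. Theorem 2.1 gives $w(w+1)h-O(w^2\sqrt h)$. The number of unused weights per neuron tends to zero. Because the full weight count exceeds $P$ by only $(m_0-1)w$, the same leading term holds, for fixed $m_0$, when the capacity is defined with generic inputs.

Sontag (Reference 2) obtained about two points per neuron with one hidden layer. Yamasaki (Reference 3) sketched a bound proportional to the weight count for multilayer sigmoid nets, and Huang (Reference 4) obtained that order with two hidden layers. Yun, Sra, and Jadbabaie (Reference 5) obtained it for deep piecewise linear nets. For general analytic activations and generic inputs, Madden and Thrampoulidis (Reference 6) reach about $m_0m_1/2$ points with one hidden layer. Madden (Reference 7) reaches about half the number of weights joining the last two hidden layers, a bound that does not grow with the depth. We know of no published result that gives the sharp constant for deep analytic sigmoid nets of fixed width.

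Several ingredients have precedents.

- Assigning different groups of points to different layers occurs in Reference 5.
- Carrying data through nearly linear neurons, with one spare neuron for computation, follows Kidger and Lyons (Reference 8). Here that device is confined to a vanishing fraction of the layers.
- Subtracting a fixed copy of a net, as in Lemma 5.1, is the doubling argument of References 6, 9, and 10. Applied to a whole net it loses a factor of two. Here it is applied only within corrections that are shared by many blocks.
- For tanh, identifiability of the weights goes back to Fefferman (Reference 11), and Grohs and Trödler (Reference 12) characterize the weights at which the derivative has full rank. Proposition 3.1 is therefore not new for tanh.

Full rank by itself gives only an open set of attainable outputs at suitable inputs. The passage to all inputs and all outputs, with negligible loss, is the work of Sections 4 through 6.

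Sublinear weight counts are possible for separated inputs and finitely many labels (Reference 13). That is a different problem, to which Inequality 2.2 does not apply.

The construction uses several successive limits and gives no useful bound on the size of the weights. It determines what a net can store, but it is not a training method. Likewise, Theorem 7.1 controls the Jacobian matrix only at the interpolation points.

## 9. SUMMARY

For an admissible sigmoid and $h$ hidden layers of a common width greater than $\max(2,d)$, the interpolation capacity equals the weight-counting bound $P/d$ up to a relative error $O(d^3/\sqrt h)$. For unequal bounded widths greater than $\max(2,d)$, the relative error is $O(1/\log h)$. If also $tS'(t)\to0$, the capacity with zero sensitivity at the interpolation points is $P/(d+1)$, with relative errors of the same orders.

Three questions remain open: the width $\max(2,d)$, at which there is no spare neuron for gating; sigmoids such as the arctangent, which fail Condition 2.1; and the true order of the error term.

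## 10. REFERENCES

1. Naval Weapons Center. *On the Interpolation Properties of Feedforward Layered Neural Networks*, by J. M. Martin. China Lake, Calif., NWC, October 1990. (NWC TP 7094.)

2. E. D. Sontag. "Feedforward Nets for Interpolation and Classification." *J. Comput. System Sci.*, Vol. 45 (1992), pp. 20–48.

3. M. Yamasaki. "The Lower Bound of the Capacity for a Neural Network with Multiple Hidden Layers." *Proc. ICANN*, 1993.

4. G.-B. Huang. "Learning Capability and Storage Capacity of Two-Hidden-Layer Feedforward Networks." *IEEE Trans. Neural Networks*, Vol. 14 (2003), pp. 274–281.

5. C. Yun, S. Sra, and A. Jadbabaie. "Small ReLU Networks Are Powerful Memorizers: A Tight Analysis of Memorization Capacity." *Proc. NeurIPS*, 2019. arXiv:1810.07770.

6. L. Madden and C. Thrampoulidis. "Memory Capacity of Two Layer Neural Networks with Smooth Activations." arXiv:2308.02001.

7. L. Madden. "Interpolation with Deep Neural Networks with Non-Polynomial Activations: Necessary and Sufficient Numbers of Neurons." arXiv:2405.13738.

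8. P. Kidger and T. Lyons. "Universal Approximation with Deep Narrow Networks." *Proc. COLT*, 2020.

9. S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. "Network Size and Weights Size for Memorization with Two-Layers Neural Networks." *Proc. NeurIPS*, 2020.

10. J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo. "When Expressivity Meets Trainability: Fewer than $n$ Neurons Can Work." *Proc. NeurIPS*, 2021.

11. C. Fefferman. "Reconstructing a Neural Net from Its Output." *Rev. Mat. Iberoamericana*, Vol. 10 (1994), pp. 507–555.

12. P. Grohs and M. Trödler. "Full Rank and Stable Sampling of tanh Networks." arXiv:2611.25867.

13. S. Park, J. Lee, C. Yun, and J. Shin. "Provable Memorization via Deep Neural Networks Using Sub-linear Parameters." *Proc. COLT*, 2021.
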